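# THE SHORTEST NETWORK THROUGH MANY RANDOM POINTS IN A NORMED SPACE OF HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $n$ points be independently and uniformly distributed in the $k$-dimensional unit cube, and let distance be measured by a norm whose unit ball has volume one. The shortest network connecting the points, with extra junctions allowed, has length asymptotic to $\sigma n^{(k-1)/k}$ for large $n$. The argument of Beardwood, Halton and Hammersley gives $\sigma\geqslant\frac12-o(1)$ as $k\to\infty$. We examine how far this lower bound can be raised. We prove that $\sigma>0{\cdot}55$ in every norm once $k$ exceeds an absolute constant, and that $\sigma\leqslant\frac12\sqrt3+o(1)$ uniformly over all norms. The Euclidean norm attains the upper bound in the limit. For the rectilinear norm $\sigma$ tends to $\sqrt3-1$, and for the maximum norm it tends to $\frac34$.

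Beardwood, Halton and Hammersley (**2**) consider three ways of connecting $n$ points $\mathbf P^n=P_1,\dots,P_n$. These are the shortest tour, of length $l$; Steiner's street network, of length $l^*$, in which junctions may be placed anywhere; and the shortest wiring, of length $l^{**}$, in which junctions are allowed only at the given points. Their lower bound for random points rests on the distances to nearest neighbours. They observe that this argument is not available for $l^*$, and they fall back on the inequality $l^*\geqslant\frac12l$. Our purpose is to find how much of this factor $\frac12$ is really lost.

They also point out that road mileage need not be proportional to straight-line distance. This makes no difference to the form of their limit law, but we shall see that it does affect the saving obtainable from junctions. We therefore allow an arbitrary norm $\|\cdot\|$ on $k$-dimensional space, $k\geqslant2$. We write $\mathfrak B$ for its unit ball and $v$ for Lebesgue measure, and we put
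$$\rho=[v(\mathfrak B)]^{-1/k},\qquad q=(k-1)/k.$$
Unless another set is named, $P_1,P_2,\dots$ are independent and uniform in the unit cube $\mathfrak C$. In any norm $l^*$ is translation-invariant, homogeneous, monotone, and subadditive over subcubes. Steele's form (**17**) of the limit law therefore supplies a constant $\sigma$, depending only on the norm, such that
$$\lim_{n\to\infty}n^{-q}\,l^*(\mathbf P^n)=\sigma\rho\tag{1}$$
with probability one. In the Euclidean case $\sigma\rho$ is the constant $\beta_k^*k^{\frac12}$ of (**2**).

All our statements about large $k$ concern $\sigma$, so that $n$ tends to infinity first. *The constants implied by the symbol $O$, when it is applied to a function of $k$, are absolute: they do not depend on the norm.*

The factor $\rho$ is a natural unit, because in every norm
$$\frac k{k+1}\leqslant\liminf_{n\to\infty}\frac{\mathscr El^{**}(\mathbf P^n)}{\rho n^q}\leqslant\limsup_{n\to\infty}\frac{\mathscr El^{**}(\mathbf P^n)}{\rho n^q}\leqslant1+O\Big(\frac{\log k}k\Big).\tag{2}$$
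Here $\mathscr E$ denotes expectation. For Euclidean space the asymptotic value in (2) is due to Bertsimas and van Ryzin (**4**), and Rhee (**15**) obtained the same value for tours. Thus, for large $k$, $\sigma$ is essentially the ratio of the network to the wiring on random points. The argument of (**2**) gives $\sigma\geqslant\frac12-o(1)$.

The best improvement that we have found in the literature comes from the Steiner ratio (**11**), the infimum of $l^*/l^{**}$ over all finite sets. In high-dimensional Euclidean space this ratio tends to the Chung–Gilbert constant $\sqrt3/(4-\sqrt2)=0{\cdot}6698\ldots$ (**7**). The matching lower bound appears in recent preprints of Bardamov and of Eriksson; see Fu (**10**), who also gives a proof. No such improvement is possible in the rectilinear norm $\sum|x_i|$ or the maximum norm $\max|x_i|$. In both, the vertices of the unit ball have $l^*/l^{**}\to\frac12$. Bern (**3**) showed that junctions save a positive proportion for random points in the rectilinear plane, and Teplitskaya (**18**) lists bounds for the Steiner ratio of random points as an open problem.

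Our first result is that, *for every norm,*
$$0{\cdot}554-O\Big(\frac{\log k}k\Big)\leqslant\sigma\leqslant\frac{\sqrt3}2+O(k^{-1/6}).\tag{3}$$
In high dimensions, therefore, the factor $\frac12$ is never correct. On the other hand, junctions save at least 13 per cent in the limit, however the norms are chosen.

Our second result determines the limit for the three classical norms:
$$\lim_{k\to\infty}\sigma=\begin{cases}\sqrt3-1&\text{for the rectilinear norm},\\ 3/4&\text{for the maximum norm},\\ \sqrt3/2&\text{for the Euclidean norm}.\end{cases}\tag{4}$$
The last line shows that the upper constant in (3) is best-possible. Asymptotically, no norm gains less from junctions than the Euclidean one. Numerically, as $k\to\infty$:

| Norm | Earlier lower bound for $\sigma$ | Limit of $\sigma$ | Asymptotic value of $\sigma\rho$ |
|---|---|---|---|
| rectilinear | 0·5 | 0·73205 | 0·13465 $k$ |
| maximum | 0·5 | 0·75 | 0·375 |
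| Euclidean | 0·66984 | 0·86603 | 0·20955 $k^{1/2}$ |

For the rectilinear norm, which is the natural one for a street network, the lower bound holds without passing to any limit. If the points are independent and uniform in any Lebesgue set $\mathfrak E$ of finite positive measure, then for all $k\geqslant2$, $n\geqslant2$ and $x>0$
$$\operatorname{prob}\Big\{l^*(\mathbf P^n)\leqslant x\,\frac{k\,(n-1)^q\,[v(\mathfrak E)]^{1/k}}{(1+\sqrt3)\,e}\Big\}\leqslant x^{k(n-1)}.\tag{5}$$
This is a counterpart, for networks, of inequality (12) of (**2**). By (4), the number $(1+\sqrt3)e$ cannot be replaced by any smaller number independent of $k$.

We now fix the notation for the proofs. We write $|\cdot|$ for the Euclidean norm, and $m=n-1$. A *tree* $T$ is a rooted binary tree with leaves labelled $1,\dots,n$. It has $2m$ edges and $m$ internal vertices, which we call *forks*; the root is one of them. The children of a fork $u$ are written $c,c'$. The number of trees is $1\cdot3\cdots(2m-1)\leqslant m^m$. The *comb* is the tree whose first fork joins leaves 1 and 2, and each of whose later forks joins the preceding fork to the next leaf.

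Let $L_T(\mathbf P^n)$ be the least total length of $T$ when its leaves are placed at the $P_i$ and its forks anywhere. Edges of length zero are allowed, so that $l^*=\min_TL_T$. The function $L_T$ is a norm on the $km$-dimensional space of differences $(P_2-P_1,\dots,P_n-P_1)$. Volumes of sets of configurations, and integrals over them, always refer to this space. Define $\Lambda_T$ by
$$v\{L_T\leqslant m\}=\big[\Lambda_T^k\,v(\mathfrak B)\big]^m.\tag{6}$$
Let $\Lambda^+$ be the upper limit of $\max_T\Lambda_T$ as $n\to\infty$, and let $\Lambda^-$ be the upper limit of $\Lambda_T$ along the combs. Neither $\sigma$ nor $\Lambda_T$ changes when the norm is multiplied by a constant. Since $L_T$ is a norm,
$$v\{L_T\leqslant m\}=\frac{m^{km}}{(km)!}\,I_T\leqslant\Big(\frac ek\Big)^{km}I_T,\qquad\text{where}\quad I_T=\int e^{-L_T}.\tag{7}$$

We shall also use the following coordinates. Given numbers $\theta_u$, put $M_c=P_i$ when $c$ is the $i$th leaf, and at each fork put
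$$M_u=\theta_uM_c+(1-\theta_u)M_{c'},\qquad Y_u=M_c-M_{c'}.\tag{8}$$
Each substitution $(M_c,M_{c'})\to(M_u,Y_u)$ has determinant $\pm1$, and a translation of all the points moves every $M$ and no $Y$. Hence the $Y_u$ are volume-preserving coordinates on the space of differences.

The basis of the proof is that, in every norm,
$$\frac1{\Lambda^+}\leqslant\sigma\leqslant\frac1{\Lambda^-}+O(k^{-1/6}).\tag{9}$$
The left-hand inequality (Lemma 2) is a first-moment estimate. The right-hand inequality (Lemmas 3 and 4) is a construction. We grow many random combs at once, one point at a time and in random order. If each new point has enough conditional entropy, the points produced are nearly independent and uniform. They can then be coupled with $P_1,P_2,\dots$ so that few disagreements occur. The estimate behind this coupling is the covering argument of information theory (**12**).

It remains to estimate volumes. Barthe's inequality (**1**) bounds $\Lambda_T$ below (Lemma 6). The rearrangement inequality of Brascamp, Lieb and Luttinger (**6**) bounds it above (Lemma 7). Together these give (3). The bodies concerned are relatives of Schneider's higher-order difference bodies (**16**). In the three classical norms the shape of the tree turns out not to matter in the limit, so that the two sides of (9) meet (Lemmas 8 and 9). In the rectilinear norm $\Lambda_T$ is exactly the same for all trees with $n$ leaves.

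We have not found the best lower constant in (3). By (4) it is at most $\sqrt3-1$, and we do not know whether any sequence of norms goes below this value. Nor do we know whether the two sides of (9) always meet. The exponent $\frac16$ is probably far from the truth.

## APPENDIX

LEMMA 1. *Any $N$ points of $\mathfrak C$ have $l^{**}\leqslant5\rho N^q+A$, where $A$ depends only on the norm. Moreover* (2) *holds.*

Order the points so that each is as far as possible from its predecessors, and let $d_j$ be the distance from the $j$th point to the set of its predecessors. The first $j$ points are at mutual distances at least $d_j$. Hence
$$j\,(d_j/2\rho)^k\leqslant v(\mathfrak C+\tfrac12d_j\mathfrak B).$$
The right-hand side is bounded, so $d_j\to0$ as $j\to\infty$, uniformly over all sets of points. The right-hand side therefore tends to 1, and $d_j\leqslant(2+o(1))\rho j^{-1/k}$. The first assertion follows, since $l^{**}\leqslant\sum_{j\geqslant2}d_j$ and $\sum_{j\leqslant N}j^{-1/k}\leqslant2N^q$.

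The probability that $P_i$ has another point within distance $x\rho n^{-1/k}$ is at most $x^k$. Its expected distance from its nearest neighbour is thus at least $\rho n^{-1/k}k/(k+1)$. The wiring is at least as long as the sum of these distances for $i\geqslant2$. This gives the left-hand side of (2).

For the right-hand side, call the first $H=\lceil n/k\rceil$ points centres. Join each other point to a centre if there is one within distance $\rho(k/H)^{1/k}$. The expected proportion of points for which there is none is at most $e^{-k}+o(1)$. Connect these points and the centres by means of the first assertion. By Jensen's inequality, the upper limit in (2) is at most $k^{2/k}+5(k^{-1}+e^{-k})^q$.

LEMMA 2. *Let the points be independent and uniform in a Lebesgue set $\mathfrak E$ of finite positive measure, and let $\Lambda_T\leqslant\lambda$ for all trees with $n$ leaves. Then*
$$\operatorname{prob}\big\{l^*(\mathbf P^n)\leqslant x\rho\,m^q[v(\mathfrak E)]^{1/k}/\lambda\big\}\leqslant x^{km}.\tag{2·1}$$
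*Consequently $\sigma\geqslant1/\Lambda^+$.*

The joint density of the differences $P_i-P_1$ is at most $[v(\mathfrak E)]^{-m}$. By (6) and homogeneity, $v\{L_T\leqslant L\}\leqslant(\lambda L/\rho m)^{km}$. Summing over the trees, we get
$$\operatorname{prob}\{l^*\leqslant L\}\leqslant m^m\,[v(\mathfrak E)]^{-m}(\lambda L/\rho m)^{km},$$
which is (2·1). For the last assertion take $\mathfrak E=\mathfrak C$, $x<1$ and $\lambda>\Lambda^+$, and let $n\to\infty$.

LEMMA 3. *Suppose $\rho=1$, and let $b\geqslant2$ be an integer. Let $Q_0=0,Q_1,Q_2,\dots$ be random points such that $Q_t$ has a conditional density $K_t$ given its predecessors. Suppose that, for some $\kappa>0$,*
$$\mathscr El^*(Q_0,\dots,Q_t)\leqslant t+1\quad(t\geqslant0),\tag{3·1}$$
$$\operatorname{prob}\{K_t(Q_t)>\kappa\}\leqslant b^{-2}\quad(1\leqslant t\leqslant b^2).\tag{3·2}$$
*Then*
$$\sigma\leqslant(\kappa b^3)^{1/k}(1+b^{-1})+5(4/b)^q.\tag{3·3}$$

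Let $n=bH$ and $s=(\kappa b^2/H)^{1/k}$, where $H\to\infty$. Take $H$ independent copies of the sequence $(Q_t)$ and magnify them by $s$. Translate them so that they start at independent uniform points of $\mathfrak C$. Independently of all this, choose $i_1,\dots,i_n$ independently and uniformly from $\{1,\dots,H\}$. At time $j$ reveal the next point of copy $i_j$, and call it $R_j$.

Given everything revealed or chosen before time $j$, the point $R_j$ has density $f=H^{-1}\sum_if_i$, where $f_i$ is the conditional density of the next point of copy $i$. Using fresh randomization, put $P_j=R_j$ with probability $\min\{1,\mathbf 1_{\mathfrak C}(R_j)/f(R_j)\}$. Otherwise draw $P_j$ from the density proportional to $(\mathbf 1_{\mathfrak C}-f)_+$. Then $P_j$ is uniform in $\mathfrak C$ conditionally on the past. Hence $P_1,\dots,P_n$ are independent and uniform, and
$$\operatorname{prob}\{P_j\ne R_j\}=\mathscr E\int_{\mathfrak C}(1-f)_+\,dv.\tag{3·4}$$

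Let $g(x)$ be the sum of those terms $H^{-1}f_i(x)$ which do not exceed $b^{-2}$. Condition on $i_1,\dots,i_{j-1}$ only, and let $\mu(x)$ be the conditional mean of $g(x)$. The terms are then independent, since they belong to different copies. The mean of $f_i(x)$ is the density of a uniform point of $\mathfrak C$ plus an independent displacement, and so is at most 1. Therefore $\mu(x)\leqslant1$, and the variance of $g(x)$ is at most $b^{-2}$. It follows that the conditional mean of $(1-f(x))_+$ is at most $1-\mu(x)+b^{-1}$.

Suppose that $R_j$ is the point $Q_t$ of its copy. The condition $f_{i_j}(R_j)\leqslant H/b^2$ is equivalent to $K_t(Q_t)\leqslant\kappa$, by the choice of $s$. Thus $\mathscr E\int_{\mathfrak C}\mu\,dv$ is the probability that $R_j\in\mathfrak C$ and $K_t(Q_t)\leqslant\kappa$. So (3·4) gives
$$\operatorname{prob}\{P_j\ne R_j\}\leqslant b^{-1}+\operatorname{prob}\{K_t(Q_t)>\kappa\}+\operatorname{prob}\{R_j\notin\mathfrak C\}.\tag{3·5}$$

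The index $t$ is independent of the copies, and $t-1$ is binomial with mean at most $b$. Hence $t>b^2$ with probability at most $b^{-1}$, and the middle term of (3·5) is at most $b^{-1}+b^{-2}$. By (3·1), the displacement of $R_j$ from its starting point has expected norm at most $s(b+2)$. This tends to zero, so the last term is $o(1)$ uniformly in $j$. The expected number of $j$ with $P_j\ne R_j$ is therefore at most $(3/b+o(1))n$.

Connect the revealed points of each copy, including its starting point, by a shortest network. By (3·1) the expected total length is at most $s(n+H)$. Then use Lemma 1 to connect the $H$ starting points and those $P_j$ which differ from $R_j$. The union is connected and contains $\mathbf P^n$. By Jensen's inequality,
$$\mathscr El^*(\mathbf P^n)\leqslant s(n+H)+5\big[(4/b+o(1))n\big]^q+A.$$
Lemma 1 shows that $n^{-q}l^*$ is bounded, so that (1) holds in expectation. Dividing by $n^q$ we obtain (3·3).

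LEMMA 4. *In every norm, $\sigma\leqslant1/\Lambda^-+O(k^{-1/6})$.*

We may suppose $\rho=1$. We use the fact that $1\leqslant\Lambda^-<\infty$, which is proved independently in Lemmas 6 and 7. We also use the following theorem of Fradelizi, Madiman and Wang (**9**), which sharpens one of Bobkov and Madiman (**5**): *if $X$ has a log-concave density $p$ in $D$ dimensions, then $\operatorname{var}\log p(X)\leqslant D$.*

Let $N$ be large, and interpret suffices modulo $N$. For a sequence of vectors $\Delta=(\Delta_1,\dots,\Delta_N)$ define
$$F(\Delta)=\min\Big\{\sum_{t=1}^N\big(\|x_t\|+\|y_t\|\big):\ \Delta_t=y_t+x_t-x_{t-1}\text{ for all }t\Big\}.\tag{4·1}$$
This is a norm, and it is invariant under cyclic shifts. Let $\Delta$ be uniformly distributed in the convex body $\{F\leqslant N\}$, and put $Q_t=\Delta_1+\dots+\Delta_t$.

Given any representation in (4·1), put $S_t=Q_t-x_t$, so that $S_t-S_{t-1}=y_t$. The path $S_r,\dots,S_{r+t}$, with each $S$ joined to the corresponding $Q$, connects $Q_r,\dots,Q_{r+t}$. For a minimizing representation, the average length of this network over $r=1,\dots,N$ is at most $(t+1)F(\Delta)/N$. By cyclic invariance, (3·1) holds for $t\leqslant N$.

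Conversely, let $T$ be the comb with $N+1$ leaves, placed at $Q_0,\dots,Q_N$. Its root has degree two and may be put at $Q_N$ without loss. A shortest placement then gives a representation in (4·1) with $x_0=x_N=0$. Hence $F\leqslant L_T$, and the differential entropy of $\Delta$ is
$$\log v\{F\leqslant N\}\geqslant kN\log\Lambda_T.\tag{4·2}$$

Let $h_t$ be the conditional entropy of $\Delta_t$ given $\Delta_1,\dots,\Delta_{t-1}$. Conditioning does not increase entropy, so cyclic invariance gives $h_1\geqslant h_2\geqslant\dots\geqslant h_N$. By (3·1), $\mathscr E\|\Delta_1\|\leqslant2$. Comparison with the density $e^{-\|x\|}/k!$ then gives $h_1\leqslant2+\log k!$. From (4·2),
$$kN\log\Lambda_T\leqslant\sum_{r=1}^Nh_r\leqslant(t-1)(2+\log k!)+(N-t+1)h_t.$$
Put $b=\lceil k^{1/6}\rceil$. By the definition of $\Lambda^-$, we can choose $N>b^2$ so that
$$h_t\geqslant k\log\Lambda^--1\qquad(1\leqslant t\leqslant b^2).\tag{4·3}$$

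The density $p_t$ of $(\Delta_1,\dots,\Delta_t)$ is log-concave, being a marginal of the uniform distribution on a convex body. We have
$$\log K_t(Q_t)=\log p_t(\Delta_1,\dots,\Delta_t)-\log p_{t-1}(\Delta_1,\dots,\Delta_{t-1}).$$
This random variable has mean $-h_t$. By the theorem quoted, its standard deviation is at most $2\sqrt{kt}$, which is at most $2b\sqrt k$ for $t\leqslant b^2$. By (4·3) and Chebyshev's inequality, (3·2) holds with
$$\log\kappa=-k\log\Lambda^-+1+2b^2\sqrt k.$$

Retain $Q_0,\dots,Q_{b^2}$, and continue the sequence by independent steps uniform in $\mathfrak B$. This preserves (3·1). Lemma 3 now gives the result.

LEMMA 5. *Attach positive numbers $\ell_e$, with sum $L$, to the edges of $T$, and write $\ell_c$ for the number on the edge above the vertex $c$. Put $r_c=0$ at each leaf, and define recursively*
$$R_c=r_c+\ell_c,\qquad r_u=\frac{R_cR_{c'}}{R_c+R_{c'}},\qquad\Psi=\prod_u(R_c+R_{c'}).\tag{5·1}$$

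(i) *We have $\Psi\leqslant(4L/3m)^m$. For some choice of the $\ell_e$ with $L=m$, we have $\Psi=[4m/(3m+1)]^m$.*

(ii) *Let $y_e$ be the vector along the edge $e$, directed away from the root, and take $\theta_u=R_{c'}/(R_c+R_{c'})$ in* (8). *The minimum of $\sum|y_e|^2/\ell_e$ over all positions of the forks is*
$$\sum_u\frac{|Y_u|^2}{R_c+R_{c'}}.\tag{5·2}$$

The recursion (5·1) is the rule for resistances in series and in parallel. Since $r_u\leqslant\frac14(R_c+R_{c'})$,
$$\sum_u(R_c+R_{c'})\leqslant L+\sum_ur_u\leqslant L+\tfrac14\sum_u(R_c+R_{c'}).$$
The sum on the left is therefore at most $4L/3$. The bound for $\Psi$ follows from the inequality of the arithmetic and geometric means.

Next give the value $R$ to the $m+1$ edges ending in leaves, and $\frac12R$ to the other $m-1$ edges. Then every $R_c$ equals $R$, and $L=\frac12(3m+1)R$. Taking $L=m$ completes (i).

For (ii), eliminate the forks in turn, from the leaves upwards, using
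$$\frac{|S-M_c|^2}{R_c}+\frac{|S-M_{c'}|^2}{R_{c'}}=\frac{|Y_u|^2}{R_c+R_{c'}}+\frac{|S-M_u|^2}{r_u}$$
and
$$\min_S\Big\{\frac{|S-M_u|^2}{r_u}+\frac{|S'-S|^2}{\ell_u}\Big\}=\frac{|S'-M_u|^2}{R_u}.$$
Finally place the root at its point $M_u$.

LEMMA 6. *For every norm and every tree, $\Lambda_T\geqslant[4m/(3m+1)]^{\frac12}$. In particular $\Lambda^-\geqslant2/\sqrt3$.*

We use the geometric form of Barthe's inequality (**1**), applied to indicator functions. *Let $\Pi_e$ be the orthogonal projections onto subspaces $E_e$ of a Euclidean space, and let $\sum\ell_e\Pi_e$ be the identity, where $\ell_e>0$. If $\mathfrak K_e$ is a convex body in $E_e$, then*
$$v\Big(\sum_e\ell_e\mathfrak K_e\Big)\geqslant\prod_e[v_{E_e}(\mathfrak K_e)]^{\ell_e}.\tag{6·1}$$

The vector of differences $(P_i-P_1)$ equals $\sum_ea_e\otimes y_e$. Here $a_e\in\{0,\pm1\}^m$ records which of the paths from leaf 1 use the edge $e$, and in which direction. Put $G=\sum\ell_ea_ea_e^{\mathsf T}$. By least squares, the minimum in Lemma 5 (ii) is the quadratic form in the differences whose matrix is $G^{-1}\otimes I_k$. Since the coordinates $Y_u$ preserve volume, (5·2) shows that $\det G=\Psi$.

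Now choose $\ell_e\geqslant0$, with sum $m$, so as to maximize $\det G$. (This is the optimal design problem of Kiefer and Wolfowitz (**13**).) By Lemma 5 (i),
$$\det G\geqslant[4m/(3m+1)]^m.\tag{6·2}$$
Omit the edges with $\ell_e=0$ from all sums below. For the remaining edges the derivatives $\partial\log\det G/\partial\ell_e=a_e^{\mathsf T}G^{-1}a_e$ are equal. Their common value is 1, because $\sum\ell_ea_e^{\mathsf T}G^{-1}a_e=m$. Thus the vectors $\xi_e=G^{-\frac12}a_e$ have unit length, and $\sum\ell_e\xi_e\xi_e^{\mathsf T}$ is the identity.

The set $\{L_T\leqslant m\}$ contains $\sum\ell_e(a_e\otimes\mathfrak B)$. This is the image of $\sum\ell_e(\xi_e\otimes\mathfrak B)$ under $G^{\frac12}\otimes I_k$. By (6·1), with $E_e=\xi_e\otimes\mathbb R^k$,
$$v\{L_T\leqslant m\}\geqslant(\det G)^{k/2}[v(\mathfrak B)]^m.$$
The lemma follows from (6) and (6·2).

LEMMA 7. *In every norm $\Lambda^+$ is finite, and*
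$$\Lambda^+\leqslant\frac2{1{\cdot}108}\Big\{1+O\Big(\frac{\log k}k\Big)\Big\}.\tag{7·1}$$

Take every $\theta_u=\frac12$ in (8), and put $Y_c=0$ when $c$ is a leaf. Let $\delta_u$ be the mean of the four numbers $\|Y_u\pm\frac12Y_c\pm\frac12Y_{c'}\|$. We first show that
$$\sum_u\delta_u\leqslant2L_T.\tag{7·2}$$

Descend from each of $c$ and $c'$ to a leaf, choosing between the two children with equal probabilities at every fork. The point $M_c$ is the mean position of the first leaf reached. If $c$ is a fork, the points $M_c\pm\frac12Y_c$ are its conditional means after one step. The same holds for $c'$. By convexity, $\delta_u$ is at most the expected distance between the two leaves, and hence at most the expected length of the path joining them in a shortest placement of $T$. An edge whose upper end lies $j$ generations below $u$ belongs to this path with probability $2^{-j}$. Summing over $u$ proves (7·2). (These are the weights in Pauplin's formula (**14**) for the length of a tree.)

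By convexity $\delta_u\geqslant\|Y_u\|$. Hence $I_T\leqslant[2^kk!\,v(\mathfrak B)]^m$, and $\Lambda^+$ is finite by (7). In proving (7·1) we may therefore suppose $k\geqslant4$.

Multiply the norm by a constant so that $v(\mathfrak B)$ equals the volume $\omega_k$ of the Euclidean unit ball. By (7·2),
$$I_T\leqslant\int\exp\Big(-\tfrac12\sum_u\delta_u\Big)\prod_udY_u.\tag{7·3}$$
The theorem of Brascamp, Lieb and Luttinger (**6**) states that *an integral $\int\prod_if_i(\sum_ua_{iu}Y_u)\prod_udY_u$, with non-negative $f_i$ and real $a_{iu}$, does not decrease when each $f_i$ is replaced by its symmetric decreasing rearrangement.* The rearrangement of $e^{-\|x\|/8}$ is $e^{-|x|/8}$. So (7·3) remains true when $\delta_u$ is calculated in the Euclidean norm, and from now on we calculate it so.

Order the two children of each fork. Let $D_u$ be the Euclidean distance of $Y_u$ from the subspace spanned by $Y_c$, $Y_{c'}$ and, if $u$ is a second child, the vector $Y$ of its sibling. At a leaf put $D=0$. For any vectors $X,Z$, convexity gives
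$$\tfrac12\big(|Z+X|+|Z-X|\big)\geqslant\big(|X|^2+|Z^\perp|^2\big)^{\frac12},\tag{7·4}$$
where $Z^\perp$ is the component of $Z$ orthogonal to $X$. Apply (7·4) with $X=\frac12Y_c$, where $c$ is the first child. Take the mean over the remaining sign inside the square root, by Jensen's inequality. Then apply (7·4) again in the orthogonal complement of $Y_c$. The result is
$$\delta_u\geqslant\big(D_u^2+\tfrac14D_c^2+\tfrac14D_{c'}^2\big)^{\frac12}.$$

Say that a fork has *type* $j$ if exactly $j$ of its children are forks, and put $\phi_j=(1+\frac14j)^{-\frac12}$. For a fork of type $j$, Cauchy's inequality gives
$$\delta_u\geqslant\phi_j\big(D_u+\tfrac14D_c+\tfrac14D_{c'}\big).$$
Hence
$$\sum_u\delta_u\geqslant\sum_uw_uD_u,\tag{7·5}$$
where $w_u=\phi_j+\frac14\phi_i$ for a fork of type $j$ whose parent has type $i$. At the root the second term is absent.

Put $W_j=\phi_j+\frac14\phi_2$, so that
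$$W_0=1{\cdot}2041\ldots,\qquad W_1=1{\cdot}0985\ldots,\qquad W_2=1{\cdot}0206\ldots.$$
A fork of type $j$ other than the root has $w_u\geqslant W_j$. If its parent has type 1, it has $w_u\geqslant1{\cdot}016\,W_j$. The root has $w_u\geqslant\frac12W_j$. If $n_j$ is the number of forks of type $j$, then $n_0=n_2+1$. Therefore
$$\prod_uw_u\geqslant\tfrac12W_0(W_0W_2)^{n_2}(1{\cdot}016\,W_1)^{n_1}\geqslant\tfrac12(1{\cdot}108)^m.\tag{7·6}$$

Combining (7·5) with $\delta_u\geqslant|Y_u|$, we have
$$\sum_u\delta_u\geqslant\sum_u\big\{qw_uD_u+k^{-1}|Y_u|\big\}.$$
Arrange the forks so that children precede parents and first children precede their siblings. Integrate (7·3) in the reverse of this order. The subspace defining $D_u$ depends only on earlier variables, and it lies in some subspace of dimension three. Resolving $Y_u$ along and orthogonally to the latter, we find that the integral over $Y_u$ contributes at most
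$$3!\,\omega_3(2k)^3\cdot(k-3)!\,\omega_{k-3}\Big(\frac2{qw_u}\Big)^{k-3}\leqslant Ck^3\,k!\,\omega_k\Big(\frac2{w_u}\Big)^k,$$
where $C$ is absolute. Here we have used $w_u\leqslant\frac54$, $q^{-k}\leqslant4$, and the fact that $k!\,\omega_k$ increases with $k$. By (6), (7) and (7·6),
$$\Lambda_T\leqslant\frac ek\,(Ck^3k!)^{1/k}\,\frac{2^{1+1/m}}{1{\cdot}108}.$$
Stirling's formula now gives (7·1).

Lemmas 2 and 4 prove (9). With Lemmas 6 and 7, this proves (3).

LEMMA 8. *In the rectilinear norm, every tree with $n$ leaves has*
$$I_T=Z_n^k,\qquad Z_n=\frac{(1+\sqrt3)^n-(1-\sqrt3)^n}{2\sqrt3}.\tag{8·1}$$
*Consequently* (5) *holds, and $\sigma\to\sqrt3-1$.*

The function $L_T$ is a sum of one term for each coordinate, so it suffices to prove (8·1) on the line. We use the interval method of Farris (**8**).

For a vertex $u$, consider the least length of the subtree below $u$ together with an edge from $u$ to a prescribed point $y$. We claim that this has the form $\lambda_u+\operatorname{dist}(y,\mathfrak J_u)$, where $\mathfrak J_u$ is a closed interval and $\lambda_u$ is the least length of the subtree alone. At a leaf, $\lambda_u=0$ and $\mathfrak J_u$ is a point.

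At a fork, the function $\operatorname{dist}(\cdot,\mathfrak J_c)+\operatorname{dist}(\cdot,\mathfrak J_{c'})$ is convex. Its slope is at least 1 in modulus outside the interval on which it is least. The claim therefore passes to the fork, by the following rule.

- If $\mathfrak J_c$ and $\mathfrak J_{c'}$ meet, then $\mathfrak J_u$ is their intersection and $\lambda_u=\lambda_c+\lambda_{c'}$.
- Otherwise $\mathfrak J_u$ is the gap between them, and its length is added to $\lambda_c+\lambda_{c'}$.

Let $Z_u$ be the integral of $e^{-\lambda_u}$, and let $V_u$ be the integral of $e^{-\lambda_u}$ times the length of $\mathfrak J_u$. Both integrals are over the configurations of the leaves below $u$, modulo translation. At a leaf, $Z=1$ and $V=0$.

A configuration below a fork consists of a configuration below each child and a relative translation. Two intervals of lengths $w,w'$ meet for a set of translations of measure $w+w'$. The integral of the length of their intersection is $ww'$. Each positive length of gap arises from two translations. Hence
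$$Z_u=V_cZ_{c'}+Z_cV_{c'}+2Z_cZ_{c'},\qquad V_u=V_cV_{c'}+2Z_cZ_{c'}.\tag{8·2}$$
If $z^2=2z+2$, these equations give
$$V_u+zZ_u=(V_c+zZ_c)(V_{c'}+zZ_{c'}).$$
Thus $V+zZ=z^n$ at the root, for both $z=1+\sqrt3$ and $z=1-\sqrt3$. Subtraction gives (8·1).

Since $V\geqslant0$, we also have $Z_n\leqslant(1+\sqrt3)^m$. By (6) and (7), $\Lambda_T\leqslant(1+\sqrt3)e\rho/k$ for every tree. So (5) follows from (2·1).

The equality in (7), together with (8·1) and Stirling's formula, gives
$$\Lambda^+=\Lambda^-=(1+\sqrt3)e\rho/k.$$
Here $\rho=\frac12(k!)^{1/k}\sim k/2e$. Hence (9) gives $\sigma\to2/(1+\sqrt3)=\sqrt3-1$.

LEMMA 9. *In the maximum norm $\sigma\to\frac34$. In the Euclidean norm $\sigma\to\frac12\sqrt3$.*

For positive $\ell_e$ with sum $L$, let $\mathfrak A(\ell)$ be the set of configurations for which the forks can be placed so that $\|y_e\|\leqslant\ell_e$ for all $e$. If $L_T\leqslant m$, replace each edge length in a shortest placement by the next greater multiple of $1/k$. This shows that $\{L_T\leqslant m\}$ is covered by at most
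$$\binom{km+2m}{2m}\leqslant\big[\tfrac12e(k+2)\big]^{2m}\tag{9·1}$$
sets $\mathfrak A(\ell)$, each with $L\leqslant m(1+2/k)$. The $(km)$th root of the bound in (9·1) tends to 1 as $k\to\infty$.

In the maximum norm the conditions defining $\mathfrak A(\ell)$ apply to each coordinate separately. On the line, let $\mathfrak J_u$ be the set of positions for $u$ which are compatible with the conditions below $u$. At a fork it is the intersection of $\mathfrak J_c+[-\ell_c,\ell_c]$ and $\mathfrak J_{c'}+[-\ell_{c'},\ell_{c'}]$, these being empty when $\mathfrak J_c$ or $\mathfrak J_{c'}$ respectively is empty. Let $Z_u$ be the measure of the configurations below $u$, modulo translation, for which $\mathfrak J_u$ is not empty. Let $V_u$ be the integral of its length.

We show by induction that $V_u=2r_uZ_u$, in the notation of (5·1). This is true at a leaf. If it is true at $c$, the enlarged interval has integrated length $2R_cZ_c$. The facts about two intervals used in (8·2) then give
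$$Z_u=2(R_c+R_{c'})Z_cZ_{c'},\qquad V_u=4R_cR_{c'}Z_cZ_{c'}=2r_uZ_u.$$
At the root, therefore, $Z=2^m\Psi$. In $k$ dimensions this gives
$$v(\mathfrak A(\ell))=\Psi^k[v(\mathfrak B)]^m.\tag{9·2}$$

By (9·2) and the second part of Lemma 5 (i), $\Lambda_T\geqslant4m/(3m+1)$, so that $\Lambda^-\geqslant\frac43$. By (9·1), (9·2) and the first part of Lemma 5 (i),
$$\Lambda^+\leqslant\big[\tfrac12e(k+2)\big]^{2/k}\cdot\tfrac43(1+2/k).$$
Hence (9) gives $\sigma\to\frac34$.

In the Euclidean norm, a configuration in $\mathfrak A(\ell)$ has a placement with $\sum|y_e|^2/\ell_e\leqslant L$. So $\mathfrak A(\ell)$ lies in the ellipsoid on which (5·2) is at most $L$. Using $\omega_D\leqslant(2\pi e/D)^{D/2}$ and Lemma 5 (i), we get
$$v(\mathfrak A(\ell))\leqslant\omega_{km}L^{km/2}\Psi^{k/2}\leqslant\Big[\frac2{\sqrt3}\,\frac Lm\Big(\frac{2\pi e}k\Big)^{\frac12}\Big]^{km}.$$
Since $\rho\sim(k/2\pi e)^{\frac12}$, it follows from (9·1) that $\Lambda^+\leqslant2/\sqrt3+o(1)$. Lemma 2 gives $\liminf\sigma\geqslant\frac12\sqrt3$, and (3) gives the opposite inequality. This completes the proof of (4).

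## REFERENCES

(**1**) BARTHE, F. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.* 134 (1998), 335–61.

(**2**) BEARDWOOD, J., HALTON, J. H. and HAMMERSLEY, J. M. The shortest path through many points. *Proc. Camb. Phil. Soc.* 55 (1959), 299–327.

(**3**) BERN, M. W. Two probabilistic results on rectilinear Steiner trees. *Algorithmica*, 3 (1988), 191–204.

(**4**) BERTSIMAS, D. J. and VAN RYZIN, G. An asymptotic determination of the minimum spanning tree and minimum matching constants in geometrical probability. *Oper. Res. Lett.* 9 (1990), 223–31.

(**5**) BOBKOV, S. and MADIMAN, M. Concentration of the information in data with log-concave distributions. *Ann. Probab.* 39 (2011), 1528–43.

(**6**) BRASCAMP, H. J., LIEB, E. H. and LUTTINGER, J. M. A general rearrangement inequality for multiple integrals. *J. Funct. Anal.* 17 (1974), 227–37.

(**7**) CHUNG, F. R. K. and GILBERT, E. N. Steiner trees for the regular simplex. *Bull. Inst. Math. Acad. Sinica*, 4 (1976), 313–25.

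(**8**) FARRIS, J. S. Methods for computing Wagner trees. *Syst. Zool.* 19 (1970), 83–92.

(**9**) FRADELIZI, M., MADIMAN, M. and WANG, L. Optimal concentration of information content for log-concave densities. *High Dimensional Probability VII* (Birkhäuser, 2016), 45–60.

(**10**) FU, B. Improved upper and lower bounds for the Euclidean Steiner ratio in high dimensions. arXiv:2612.43987.

(**11**) GILBERT, E. N. and POLLAK, H. O. Steiner minimal trees. *SIAM J. Appl. Math.* 16 (1968), 1–29.

(**12**) HAN, T. S. and VERDÚ, S. Approximation theory of output statistics. *IEEE Trans. Inform. Theory*, 39 (1993), 752–72.

(**13**) KIEFER, J. and WOLFOWITZ, J. The equivalence of two extremum problems. *Canad. J. Math.* 12 (1960), 363–6.

(**14**) PAUPLIN, Y. Direct calculation of a tree length using a distance matrix. *J. Mol. Evol.* 51 (2000), 41–7.

(**15**) RHEE, W. T. On the travelling salesperson problem in many dimensions. *Random Structures Algorithms*, 3 (1992), 227–33.

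(**16**) SCHNEIDER, R. Eine Verallgemeinerung des Differenzenkörpers. *Monatsh. Math.* 74 (1970), 258–72.

(**17**) STEELE, J. M. Subadditive Euclidean functionals and nonlinear growth in geometric probability. *Ann. Probab.* 9 (1981), 365–76.

(**18**) TEPLITSKAYA, Y. Open problems on Steiner trees and maximal distance minimizers. arXiv:2511.18217.
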